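# A short proof of a corrected weak maximum principle for mixed constrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pinho (2003) stated a nonsmooth weak maximum principle for problems with mixed state-control constraints, requiring full rank only of the active constraints. An example with polynomial data shows that the statement is false as printed. We prove its five optimality conditions under the original hypotheses and one more: some family of admissible controls containing the optimal one depends on the state in a uniformly pseudo-Lipschitz way. The accompanying multiplier estimate holds once the cost multiplier is included in it. The added hypothesis follows from full rank of the almost active constraints. For convex constraint sets it is necessary if the principle is to hold for all costs and dynamics. The proof is direct and uses neither an earlier maximum principle nor an implicit function theorem.

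*Keywords:* Optimal control; Mixed constraints; Weak maximum principle; Ekeland's principle

## 1. Introduction

This paper concerns first order necessary conditions for the problem

$$
\text{(P)}\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x(t),u(t),v(t))\,dt\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t))\quad\text{a.e.},\\
b(t,x(t),u(t),v(t))=0,\quad g(t,x(t),u(t),v(t))\le 0\quad\text{a.e.},\\
v(t)\in V(t)\quad\text{a.e.},\qquad (x(0),x(1))\in C_0\times C_1 .
\end{cases}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{k_u}$, $v\in\mathbb R^{k_v}$, and $b$, $g$ have $m_b$, $m_g$ components. We put $m=m_b+m_g$, $w=(u,v)$ and $z=(x,w)$.

A *process* consists of an absolutely continuous $x$ and a measurable $w$ satisfying the constraints. Fix a process $\bar z$ with finite cost $\bar J$. A bar denotes evaluation along $\bar z$, and $T_\delta(t)=\bar z(t)+\delta B$, where $B$ is the closed unit ball. We call $\bar z$ a *weak local minimizer* if, for some $\delta>0$, no process with $z(t)\in T_\delta(t)$ a.e. has lower cost.

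Let $\Upsilon_\beta(t)$ be the matrix formed by the rows of $\bar b_u(t)$ and those rows of $\bar g_u(t)$ for which $\bar g_i(t)\ge-\beta$. Classical results require $\Upsilon_\beta(t)$ to have full rank uniformly in $t$, with $\beta=\infty$ [13] or with some $\beta>0$ [18]. Nonsmooth data are treated under a rank condition in [8]. Theorem 3.1 of de Pinho [7] asserts that $\beta=0$ is enough.

**That theorem is false, so it cannot be proved at its printed strength.** A constraint that is inactive almost everywhere can still restrict the state (Example 3.1). The mechanism is familiar from nonregular mixed constraints, whose multipliers involve measures [11] or finitely additive set functions. A closely related example is reproduced in [2, Example 3.3], although we have not seen the conflict with [7] pointed out.

Our Theorem 3.1 differs from the statement in [7] in two places. It has one more hypothesis, (H7), and its multiplier estimate contains the cost multiplier. Neither change can be omitted. Hypothesis (H7) is automatic when the rank condition holds with $\beta>0$, and it also covers problems where that condition holds only with $\beta=0$. For convex constraint sets it is exactly what is missing (Proposition 3.2).

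The closest results are those of Clarke and de Pinho [6], under a bounded slope condition, and of Li and Ye [15], under pseudo-Lipschitz and calmness conditions. They allow nonsmooth constraints and include a Weierstrass condition, which we do not consider. They rest on Clarke's necessary conditions for differential inclusions [5]. The argument of [7] rests on a nonsmooth Euler–Lagrange inclusion [9] and a uniform implicit function theorem [10]. A recent approach through asymptotic conditions [17] needs further convexity and weak continuity assumptions.

Our proof uses no necessary condition from control theory. We keep the mixed constraints exactly, but impose them on an independent copy $y$ of the state, and we penalize $x-y$. The costate is then given by a formula, and the constraint multipliers come from a finite-dimensional problem at each time.

Several ideas are borrowed. Decoupling the state is due to Clarke [4], and we use his exact penalization argument [3]. The square-root penalty is a standard companion of Ekeland's principle; see [16]. Lemma 2.1 follows Ioffe's method for error bounds [14], and the convexity argument in Proposition 3.2 is Robinson's [19].

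## 2. Preliminaries

We write $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential, so that $\operatorname{co}\partial$ is Clarke's subdifferential. Positive parts of vectors are taken componentwise. A subset of $[0,1]\times\mathbb R^N$ is *measurable* if it belongs to the product of the Lebesgue and Borel $\sigma$-algebras. Besides the Dunford–Pettis theorem, we use the following standard facts.

**(T1)** *Ekeland's principle* [12]. Let $F\ge0$ be continuous on a complete metric space $(\mathcal X,d)$, and let $F(\bar\pi)\le\alpha^2$ with $\alpha>0$. Then some $\pi$ with $d(\pi,\bar\pi)\le\alpha$ minimizes $F+\alpha d(\cdot,\pi)$.

**(T2)** *Measurable selection* [21]. The projection on $[0,1]$ of a measurable set $A\subset[0,1]\times\mathbb R^N$ is Lebesgue measurable. There is a measurable function on this projection whose graph lies in $A$.

**(T3)** *Finite-dimensional calculus* [3,20]. Let $\varphi,\psi$ be locally Lipschitz, $G$ continuously differentiable and $C$ closed.

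- We have $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$ and $\partial(\varphi\circ G)(z)\subset\nabla G(z)^{\mathrm T}\partial\varphi(G(z))$.
- If $z\in C$, then $\partial\operatorname{dist}(\cdot,C)(z)=N_C(z)\cap B$. If $z$ minimizes $\varphi$ locally on $C$, then $0\in\partial\varphi(z)+N_C(z)$.
- The maps $\partial\varphi$ and $N_C$ have closed graphs, and $\operatorname{co}\partial(-\varphi)=-\operatorname{co}\partial\varphi$.
- The support function of $\operatorname{co}\partial\varphi(z)$ is $\varphi^\circ(z;h)=\limsup_{z'\to z,\ \tau\downarrow0}(\varphi(z'+\tau h)-\varphi(z'))/\tau$. It is upper semicontinuous in $z$.

The hypotheses of [7] are as follows, for some $\varepsilon>0$ and almost every $t$.

**(H1)** $(L,f)$ is measurable in $t$ and Lipschitz on $T_\varepsilon(t)$ with constant $k_f(t)$, where $k_f\in L^1$.

**(H2)** $l$ is Lipschitz near $\bar e=(\bar x(0),\bar x(1))$, and $C_0$, $C_1$ are closed.

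**(H3)** $V$ has a Borel graph, and $V_\varepsilon(t)=V(t)\cap(\bar v(t)+\varepsilon B)$ is closed.

**(H4)** $(b,g)$ is measurable in $t$ and continuously differentiable on $T_\varepsilon(t)$, with an integrable Lipschitz constant.

**(H5)** The Jacobian $\nabla_z(b,g)$ is essentially bounded along $\bar z$. On $T_\varepsilon(t)$ it has a finite increasing modulus of continuity $\theta$ independent of $t$.

**(H6)** $\det\Upsilon_0(t)\Upsilon_0(t)^{\mathrm T}\ge K$ for a constant $K>0$.

By (H5), some constant $\Lambda\ge1$ bounds $|\nabla_z(b,g)|$ on $T_\varepsilon(t)$ for a.e. $t$. If $\det\Upsilon_\beta\Upsilon_\beta^{\mathrm T}\ge K$ at time $t$, the least eigenvalue of $\Upsilon_\beta\Upsilon_\beta^{\mathrm T}$ is therefore at least $\sigma^2$, where $\sigma=K^{1/2}\Lambda^{-m}$. This gives the Mangasarian–Fromovitz type condition

$$
|q\cdot\bar b_u(t)+r\cdot\bar g_u(t)|\ge\sigma|(q,r)|\quad\text{if } r\le0\text{ and }r_i=0\text{ whenever }\bar g_i(t)<-\beta. \tag{MF$_\beta$}
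$$

In particular, (H6) implies (MF$_0$) almost everywhere.

Define the admissible set and two measures of infeasibility by

$$
S(t)=\{z\in T_\varepsilon(t): b(t,z)=0,\ g(t,z)\le0,\ v\in V(t)\},
$$

$$
R(t,z)=|(b(t,z),g(t,z)^+)|,\qquad P(t,z)=R(t,z)+\operatorname{dist}(v,V_\varepsilon(t)).
$$

Apart from a null set of times, $S$ has closed values and a measurable graph.

Let $\Sigma$ be a multifunction with measurable graph such that, for a.e. $t$, the set $\Sigma(t)$ is closed and contains $\bar z(t)$. We call $\Sigma$ *stable*, with constant $M\ge1$ and radius $\delta>0$, if for a.e. $t$,

$$
\begin{gathered}
\text{for all } z=(y,w)\in\Sigma(t)\cap T_\delta(t)\text{ and }x\in\bar x(t)+\delta B\\
\text{there is } z'=(x,w')\in\Sigma(t)\text{ with }|z'-z|\le M|x-y|.
\end{gathered}\tag{1}
$$

This is Aubin's pseudo-Lipschitz property [1], uniformly in $t$. It persists when $M$ is increased or $\delta$ is decreased.

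**Lemma 2.1.** *Assume* (H3)–(H5). *Let $\sigma,\beta>0$ and $M_0=1+2\Lambda/\sigma$. There is $\rho>0$ such that, for almost every $t$ at which* (MF$_\beta$) *holds and every $(x,w)\in T_\rho(t)$, some $w'$ satisfies*

$$
(x,w')\in S(t),\qquad |w'-w|\le M_0P(t,x,w).
$$

*In particular, at these times $S(t)$ satisfies* (1) *with $M=1+\Lambda M_0$ and $\delta=\rho/2$.*

**Proof.** Choose $\rho'\in(0,\varepsilon)$ with $\Lambda\rho'\le\beta$ and $\theta(\rho')<\sigma/2$, and then $\rho>0$ with $2M_0\rho<\rho'$. We suppress $t$.

At a point of $T_{\rho'}$ where $R>0$, the function $R$ is differentiable, and $-\nabla_uR=q\cdot b_u+r\cdot g_u$ for the unit vector $(q,r)=-(b,g^+)/R$. If $r_i\ne0$, then $g_i>0$ at this point, so $\bar g_i>-\beta$. Hence (MF$_\beta$) gives

$$
|\nabla_uR|\ge\sigma-\theta(\rho')>\sigma/2. \tag{2}
$$

Given $z=(x,u,v)\in T_\rho$, let $v'$ be a point of $V_\varepsilon$ nearest to $v$. Then $(x,u,v')\in T_{2\rho}$. Let $u'$ minimize $R(x,u',v')+\frac\sigma2|u'-u|$ subject to $(x,u',v')\in T_{\rho'}$. Comparison with $u$ gives

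$$
|u'-u|\le\frac2\sigma R(x,u,v')\le\frac{2\Lambda}\sigma\min\{2\rho,\,P(z)\}.
$$

Thus $(x,u',v')$ is interior to $T_{\rho'}$. If $R$ were positive there, minimality would give $|\nabla_uR|\le\sigma/2$, contradicting (2). So $w'=(u',v')$ has the required properties.

The last assertion follows because $P(x,w)\le\Lambda|x-y|$ when $(y,w)\in S$. ∎

## 3. Main results

The additional hypothesis says that admissible controls do not disappear when the state is moved slightly.

**(H7)** There is a stable multifunction $\Sigma$ with $\Sigma(t)\subset S(t)$ for a.e. $t$.

**Theorem 3.1.** *Let $\bar z=(\bar x,\bar u,\bar v)$ be a weak local minimizer for* (P), *and assume* (H1)–(H7). *Put*

$$
H_\lambda=p\cdot f+q\cdot b+r\cdot g-\lambda L .
$$

*Then there are $\lambda\ge0$, $p\in W^{1,1}$ and $q,r,\xi\in L^1$ such that, for almost every $t$,*

(i) $\|p\|_\infty+\lambda\neq0$,

(ii) $(-\dot p(t),\dot{\bar x}(t),0,\xi(t))\in\operatorname{co}\partial_{x,p,u,v}H_\lambda(t,\bar x(t),p(t),q(t),r(t),\bar u(t),\bar v(t))$,

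(iii) $\xi(t)\in\operatorname{co}N_{V(t)}(\bar v(t))$,

(iv) $r(t)\cdot\bar g(t)=0$ *and* $r(t)\le0$,

(v) $(p(0),-p(1))\in N_{C_0}(\bar x(0))\times N_{C_1}(\bar x(1))+\lambda\,\partial l(\bar x(0),\bar x(1))$.

*Moreover, with $\sigma=K^{1/2}\Lambda^{-m}$,*

$$
|(q(t),r(t))|\le\sigma^{-1}k_f(t)\,\big(|p(t)|+\lambda\big)\quad\text{a.e.} \tag{3}
$$

*If $L\equiv0$, the term $\lambda$ can be deleted from* (3).

Theorem 3.1 of [7] claims (i)–(v) under (H1)–(H6) alone, together with an estimate $|(q(t),r(t))|\le K_Q(t)|p(t)|+C_Q|p(1)|$. Both claims fail.

**Example 3.1.** Take $n=1$, $u\in\mathbb R^2$, $V(t)=\{0\}$ and $C_0=C_1=\mathbb R$. Consider the problem

$$
\text{minimize } -x(0)\quad\text{subject to}\quad \dot x=0,\qquad u_1=0,\qquad x+u_1-(t-\tfrac12)^2\le0 .
$$

Every admissible state is a nonpositive constant, so $\bar z=0$ is a global minimizer. Hypotheses (H1)–(H5) hold, as does the standing assumption $k_u\ge m$ of [7]. For $t\neq\frac12$ the inequality is inactive and $\Upsilon_0(t)=(1\ \ 0)$, so (H6) holds.

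Condition (iv) forces $r=0$ a.e., and (ii) then gives $\dot p=-r=0$. Condition (v) gives $p(1)=0$ and $p(0)=-\lambda$. Hence $p\equiv0$ and $\lambda=0$, contradicting (i).

For the estimate, change the data to $l=0$, $L=u_1$ and $g\equiv-1$. Then (H1)–(H7) hold, and (i)–(v) force $p\equiv0$ and $q=\lambda>0$. No bound in terms of $p$ alone is possible.

The gap in [7] lies in the assertion $|e_k|=1$ of its Lemma 4.1, from which nontriviality is deduced. There $e_k$ is a subgradient of the norm at $x_k(1)-y_k(1)$, and this difference may vanish.

The next result gives two ways to verify (H7).

**Proposition 3.1.** *Under* (H3)–(H5), *each of the following implies* (H7).

(a) *Condition* (MF$_\beta$) *holds a.e. for some $\sigma,\beta>0$. This is so if $\det\Upsilon_\beta\Upsilon_\beta^{\mathrm T}$ is essentially bounded away from zero for some $\beta\in(0,\infty]$.*

(b) *The reference control extends to an admissible Lipschitz feedback. That is, for some $\delta>0$ there is a function $\psi(t,a)$, measurable in $t$ and Lipschitz in $a\in\delta B$ uniformly in $t$, such that for a.e. $t$ we have $\psi(t,0)=0$ and $\bar z(t)+(a,\psi(t,a))\in S(t)$ for all $a\in\delta B$.*

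**Proof.** In case (a), $S$ is stable by Lemma 2.1. In case (b), take $\Sigma(t)=\{\bar z(t)+(a,\psi(t,a)):a\in\delta B\}$. ∎

Case (b) applies with $\psi=0$ when $b$ and $g$ do not depend on $x$. It can also apply when $S$ is not stable. For instance, take $\bar z=0$, $b=u_2$ and $g=x(x-u_1)-t^2$. Then (H6) holds, and $u=(x,0)$ is an admissible feedback. However, $u_1=-\delta$ is admissible at $x=0$, whereas $x=t>0$ requires $u_1\ge0$. So $S$ violates (1) for small $t$, and (a) fails.

For convex constraint sets, including those of the linear-convex problems in [7], no weaker assumption on the constraints can replace (H7).

**Proposition 3.2.** *Assume* (H3)–(H6), *and let $S(t)$ be convex for a.e. $t$. If* (H7) *fails, there are data $f,L,l,C_0,C_1$ satisfying* (H1) *and* (H2) *for which $\bar z$ is a weak local minimizer and no multipliers satisfy* (i)–(v).

**Proof.** Let $X$ be the set of $a\in\mathbb R^n$ such that, for a.e. $t$, some point of $S(t)$ has state component $\bar x(t)+a$. This set is convex and contains $0$.

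Suppose that $0$ is interior to $X$. Then $X$ contains the vertices of a cube containing some ball $2\delta B$. By convexity, outside a single null set of times, every point of $\bar x(t)+2\delta B$ is the state component of a point of $S(t)$. Given $z=(y,w)\in S(t)$ and $x\in\bar x(t)+\delta B$ with $x\ne y$, choose $z''\in S(t)$ with state component $x+\delta(x-y)/|x-y|$. The point

$$
z'=z+\frac{|x-y|}{\delta+|x-y|}\,(z''-z)\in S(t)
$$

has state component $x$, and $|z'-z|\le(2\varepsilon/\delta)|x-y|$. Thus $S$ is stable, contrary to assumption.

Hence $0$ is a boundary point of $X$, and there is $h\ne0$ with $h\cdot a\ge0$ on $X$. Take $f(t,z)=\dot{\bar x}(t)$, $L=0$, $l=h\cdot x(0)$ and $C_0=C_1=\mathbb R^n$. Every process in $T_\varepsilon$ has $x=\bar x+a$ with $a\in X$, so $\bar z$ is a weak local minimizer.

The $u$-component of (ii), together with (iv) and (MF$_0$), forces $(q,r)=0$. Then $\dot p=0$, $p(1)=0$ and $p(0)=\lambda h$, which contradicts (i). ∎

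## 4. Proof of Theorem 3.1

Put $\kappa=1+k_f$ and $Q=3+\|\kappa\|_{L^1}^{1/2}$. Integrals are over $[0,1]$ unless indicated otherwise.

**Step 1.** *We choose stable sets that eventually coincide with $S(t)$.*

Let $G_j$ be the set of times at which no $\bar g_i(t)$ lies in $[-1/j,0)$. These sets increase to $[0,1]$, and on $G_j$ the conditions (MF$_0$) and (MF$_{1/j}$) coincide. With $\Sigma$ as in (H7), define

$$
\Sigma_j(t)=S(t)\ \text{ for } t\in G_j,\qquad \Sigma_j(t)=\Sigma(t)\ \text{ otherwise}.
$$

By Lemma 2.1, $\Sigma_j$ is stable with some radius $\delta_j$ and a constant $M$ *independent of $j$*. Decrease $\delta_j$ so that $\delta_j<\min\{\varepsilon,1/j\}$, the process $\bar z$ is optimal in $T_{\delta_j}$, and $l$ is Lipschitz on $\bar e+\delta_jB$.

In Steps 2–4 we fix $j$ and write

$$
\delta=\delta_j,\qquad c=4Q/\delta,\qquad\alpha=\delta^2/(8M).
$$

**Step 2.** *We decouple the state and apply Ekeland's principle.*

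Let $\mathcal X$ consist of the pairs $\pi=(e,z)$, where $e=(e_0,e_1)\in(C_0\times C_1)\cap(\bar e+\delta B)$ and $z=(y,w)$ is measurable with $z(t)\in\Sigma_j(t)\cap T_\delta(t)$ a.e. Since these sets are closed, $\mathcal X$ is complete for the metric

$$
d(\pi,\pi')=|e-e'|+\int\kappa|z-z'|\,dt .
$$

To each $\pi$ associate

$$
x(t)=e_0+\int_0^tf(s,z(s))\,ds,\qquad \Gamma=l(e)+\int L(t,z)\,dt-\bar J+\alpha^2,
$$

$$
D=\Big((\Gamma^+)^2+|x(1)-e_1|^2+\int\kappa|x-y|^2dt\Big)^{1/2},\qquad F=D+c\int\kappa|z-\bar z|^2dt .
$$

Primes denote the same quantities for $\pi'$. By (H1) and (H2), $\|x-x'\|_\infty\le d(\pi,\pi')$, the function $\Gamma$ is Lipschitz, and $F$ is continuous.

At $\bar\pi=(\bar e,\bar z)$ we have $F=\alpha^2$. By (T1), some $\pi$ with $d(\pi,\bar\pi)\le\alpha$ minimizes $F+\alpha d(\cdot,\pi)$. Fix this $\pi$.

We have $D>0$. Otherwise $y=x$ a.e. and $x(1)=e_1$, so $(x,w)$ would be a process in $T_\delta$ with cost at most $\bar J-\alpha^2$. We may therefore define $\lambda\ge0$ and $p\in W^{1,1}$ by

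$$
\lambda=\frac{\Gamma^+}{D},\qquad p(1)=\frac{e_1-x(1)}{D},\qquad \dot p=\frac{\kappa\,(x-y)}{D}.
$$

Then

$$
\lambda^2+|p(1)|^2+\int\frac{|\dot p|^2}{\kappa}\,dt=1. \tag{4}
$$

By the Cauchy–Schwarz inequality, $\lambda+|p(t)|+\alpha\le Q$ for all $t$.

**Step 3.** *We reduce to minimization at each time.*

Let $\pi'\in\mathcal X$ and $d=d(\pi,\pi')$. Expanding the squares in the inequality $D'-D\le(D'^2-D^2)/(2D)$ gives

$$
\begin{aligned}
D'-D\le{}&\lambda(\Gamma'-\Gamma)+p(1)\cdot(e_1'-e_1)-p(1)\cdot(x'(1)-x(1))+\int\dot p\cdot(x'-x)\,dt\\
&+\frac1{2D}\int\kappa\big(|x-y'|^2-|x-y|^2\big)dt+Ad^2 .
\end{aligned}
$$

The constant $A$ is independent of $\pi'$, because $|\Gamma'-\Gamma|$, $|e'-e|$, $\|x'-x\|_\infty$ and $\int\kappa|y'-y|\,dt$ are all $O(d)$. Integration by parts turns the third and fourth terms into

$$
-p(0)\cdot(e_0'-e_0)-\int p\cdot\big(f(t,z')-f(t,z)\big)\,dt .
$$

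The minimality of $\pi$ now yields

$$
0\le\varphi(e')-\varphi(e)+\int\big[\Phi(t,z'(t))-\Phi(t,z(t))\big]dt+Ad^2, \tag{5}
$$

where

$$
\varphi(e')=\lambda l(e')-p(0)\cdot e_0'+p(1)\cdot e_1'+\alpha|e'-e|,
$$

$$
\Phi(t,z')=\lambda L(t,z')-p(t)\cdot f(t,z')+\kappa(t)\Big(\alpha|z'-z(t)|+c|z'-\bar z(t)|^2+\frac{|y'-x(t)|^2}{2D}\Big).
$$

Take $z'=z$ in (5). Since $|e-\bar e|\le\alpha<\delta$, (T3) gives

$$
(p(0),-p(1))\in\lambda\,\partial l(e)+N_{C_0}(e_0)\times N_{C_1}(e_1)+\alpha B. \tag{6}
$$

Next we claim that

$$
z(t)\text{ minimizes }\Phi(t,\cdot)\text{ on }\Sigma_j(t)\cap T_\delta(t)\quad\text{for a.e. }t. \tag{7}
$$

If not, (T2) provides $a>0$ and a measurable selection of $\Sigma_j\cap T_\delta$ on a set of positive measure that lowers $\Phi$ there by at least $a\kappa(t)$. Let $z'$ equal this selection on a subset $E$ and equal $z$ elsewhere, and let $e'=e$. With $\mu=\int_E\kappa\,dt$, inequality (5) gives $0\le-a\mu+A(2\delta\mu)^2$. This is false for small $\mu>0$, which proves (7).

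**Step 4.** *We use stability to bound $\dot p$.*

Fix $t$ outside a null set and put $s=|z(t)-\bar z(t)|$. Since $|x(t)-\bar x(t)|\le\alpha$, property (1) at $\bar z(t)$ provides a point of $\Sigma_j(t)$ with state component $x(t)$ within distance $M\alpha\le\delta/8$ of $\bar z(t)$. The last term of $\Phi$ vanishes at this point, so (7) gives

$$
cs^2\le c(\delta/8)^2+Q(s+\delta/8).
$$

Equivalently, $4s^2/\delta-s\le3\delta/16$. Hence $s<\delta/2$, and $z(t)$ is interior to $T_\delta(t)$.

The two quadratic terms of $\Phi$ have total gradient $2c\kappa(t)(z(t)-\bar z(t))-(\dot p(t),0)$ at $z(t)$. Near $z(t)$, their second order remainder is at most $\alpha\kappa(t)|z'-z(t)|$. Put $\omega(t)=2\alpha+2c|z(t)-\bar z(t)|$. It follows from (7) that $z(t)$ is a local minimizer on $\Sigma_j(t)$ of

$$
\Theta(z')=\lambda L(t,z')-p(t)\cdot f(t,z')-\dot p(t)\cdot y'+\kappa(t)\omega(t)|z'-z(t)|. \tag{8}
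$$

Since $s<\delta/2$ and $d(\pi,\bar\pi)\le\alpha$, we have

$$
0\le\omega\le5Q,\qquad\int\kappa\omega\,dt\le2\alpha\|\kappa\|_{L^1}+2c\alpha\le\delta\big(\|\kappa\|_{L^1}+Q\big). \tag{9}
$$

Now apply (1) at $z(t)$, moving the state component to $y(t)+\tau\dot p(t)$ for small $\tau>0$. The resulting point lies within $M\tau|\dot p(t)|$ of $z(t)$. Local minimality in (8) gives $\tau|\dot p|^2\le\kappa(\lambda+|p|+\omega)M\tau|\dot p|$. Therefore

$$
|\dot p|\le M\kappa\,(\lambda+|p|+\omega)\le6MQ\kappa\quad\text{a.e.} \tag{10}
$$

In particular, $\Theta$ is Lipschitz on $T_\varepsilon(t)$ with constant $12MQ\kappa(t)$.

**Step 5.** *We let $j\to\infty$ and obtain* (i) *and* (v).

Attach the index $j$ to the objects just constructed. Since $\delta_j\to0$, the endpoint pairs tend to $\bar e$ and $z_j(t)\to\bar z(t)$ a.e. By (4), (9), (10) and the Dunford–Pettis theorem, along a subsequence,

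$$
\lambda_j\to\lambda,\qquad p_j\to p\ \text{uniformly},\qquad\dot p_j\to\dot p\ \text{weakly in }L^1,\qquad\omega_j\to0\ \text{a.e.}
$$

The subgradients of $l$ near $\bar e$ are bounded, so (6) and closedness of the graphs give (v).

Suppose that $\lambda=0$ and $p\equiv0$. By (10) and dominated convergence,

$$
\int\frac{|\dot p_j|^2}{\kappa}\,dt\le M^2\int\kappa\,(\lambda_j+|p_j|+\omega_j)^2dt\longrightarrow0 .
$$

This contradicts (4) and proves (i).

**Step 6.** *We read off the constraint multipliers.*

Fix $t$ outside a null set. For large $j$ we have $t\in G_j$. Thus $\Sigma_j(t)=S(t)$, and Lemma 2.1 applies on a fixed neighborhood of $\bar z(t)$, whose size may depend on $t$.

Put $\gamma=12MQM_0\kappa$. For large $j$ and $z$ near $z_j(t)$, the lemma gives $z'\in S(t)$ with $|z'-z|\le M_0P(t,z)$. Since $P(t,z_j(t))=0$, the point $z'$ is also near $z_j(t)$. By (8),

$$
\Theta_j(z_j(t))\le\Theta_j(z')\le\Theta_j(z)+\gamma(t)P(t,z).
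$$

So $z_j(t)$ is an unconstrained local minimizer of $\Theta_j+\gamma(t)P(t,\cdot)$. Define

$$
\Psi_t(z)=\lambda L(t,z)-p(t)\cdot f(t,z)+\gamma(t)P(t,z).
$$

For every direction $h=(h_x,h_u,h_v)$, this local minimality implies

$$
\dot p_j(t)\cdot h_x\le\Psi_t^\circ(z_j(t);h)+\kappa(t)\big(|\lambda_j-\lambda|+|p_j(t)-p(t)|+\omega_j(t)\big)|h| .
$$

By upper semicontinuity, $\limsup_j\dot p_j(t)\cdot h_x\le\Psi_t^\circ(\bar z(t);h)$.

On the other hand, weak convergence, (10) and Fatou's lemma give $\int_E\dot p\cdot h_x\,dt\le\int_E\limsup_j\dot p_j\cdot h_x\,dt$ for every measurable $E$. Hence, outside one null set, $\dot p(t)\cdot h_x\le\Psi_t^\circ(\bar z(t);h)$ for all rational $h$, and so for all $h$ by continuity. This means that

$$
(\dot p(t),0,0)\in\operatorname{co}\partial\Psi_t(\bar z(t))\quad\text{a.e.} \tag{11}
$$

The function $R$ is the distance from $(b,g)$ to the cone $\{0\}\times(-\infty,0]^{m_g}$. The normals to this cone at $(0,\bar g(t))$ are the vectors $-(q,r)$ with $r\le0$ and $r\cdot\bar g(t)=0$. Applying the sum and chain rules to (11), we obtain such a pair $(q,r)$ and a vector

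$$
\xi\in\gamma(t)\operatorname{co}\partial\operatorname{dist}(\cdot,V_\varepsilon(t))(\bar v(t))\subset\gamma(t)B\cap\operatorname{co}N_{V(t)}(\bar v(t))
$$

for which

$$
(-\dot p(t),0,\xi)\in\operatorname{co}\partial_z\big(p(t)\cdot f-\lambda L\big)(t,\bar z(t))+q\cdot\bar b_z(t)+r\cdot\bar g_z(t). \tag{12}
$$

The support functions of the two subdifferentials just displayed are measurable in $t$, since they can be computed from countably many difference quotients. The conditions on $(t,q,r,\xi)$ therefore define a measurable set, and (T2) lets us choose $q,r,\xi$ measurably. This gives (iii), (iv) and $\xi\in L^1$.

The $u$-component of (12) yields

$$
|q\cdot\bar b_u+r\cdot\bar g_u|\le k_f\,(|p|+\lambda),
$$

where $\lambda$ can be deleted if $L\equiv0$. Now (MF$_0$) gives (3), and hence $q,r\in L^1$.

Finally, since $b$ and $g$ are continuously differentiable, the right side of (12) is $\operatorname{co}\partial_zH_\lambda$. To include the costate variable, fix $t,q,r$ and write

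$$
H_\lambda(z,p')=H_\lambda(z,p)+(p'-p)\cdot\bar f+(p'-p)\cdot(f(z)-\bar f).
$$

The Lipschitz constant of the last term tends to zero on shrinking neighborhoods of $(\bar z,p)$. So at that point

$$
\operatorname{co}\partial_{z,p}H_\lambda=\operatorname{co}\partial_zH_\lambda\times\{\bar f\}.
$$

As $\bar f=\dot{\bar x}$, inclusion (12) is exactly (ii). ∎
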